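\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\F}{\mathcal{F}}
\newcommand{\CF}{\mathcal{CF}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\E}{\mathbb{E}}

\title{How Much Is the Membership Bit Worth to a Teacher?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A concept class on $n$ instances is also a Boolean function, whose value on a concept says whether the concept belongs to the class. We ask how many examples a teacher can save when the learner is given this one bit about an otherwise arbitrary target. We show that the saving can be linear for all targets at once: there is a class such that both it and its complement have teaching dimension $(1-\Omega(1))n$. More generally, for large $n$, $\Theta(\log(1/\epsilon))$ bits of advice are necessary and sufficient to teach every concept with $(1/2+\epsilon)n$ examples, while $(1/2-\epsilon)n$ examples require $\Omega(n)$ bits. For any class of VC dimension $o(n)$, $O(\log(1/\epsilon))$ bits bring the teaching dimension down to $\epsilon n$.
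\end{abstract}

\section{Introduction}

A learner who knows nothing about a target concept on $n$ instances has to see all $n$ labels. Suppose that a class $\F$ is fixed in advance and the learner is told whether the target is in $\F$. If the learner uses membership queries, this bit saves at most one query in the worst case, because one of the two answers leaves at least $2^{n-1}$ candidates. If the examples are chosen by a teacher \cite{GK}, who knows the target, the counting argument no longer applies.

Our goal is to find out how much the bit is worth in the second setting. The target may lie on either side, so the question is the following: \emph{can a class and its complement both be substantially easier to teach than the class of all concepts?} We also study the same question for several bits of advice, that is, for partitions into more than two classes.

{\bf Motivation.} The question comes from the work of Goschin \cite{Gos}, who treats $\F$ as a Boolean function of the target's truth table. He proves that the teaching dimension of a concept and the size of a certificate for its membership add up to at least $n$. One can read this as saying that the membership bit is never worth more examples than it costs to certify. It is natural to ask whether the bit can be worth about that much on every input. In the examples of \cite{Gos} there is always an input on which it is worth at most one example.

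A second reason is that the teaching dimension is fragile: adding one concept to a class can raise it from $1$ to $n$. The usual remedy is to let the teacher and the learner cooperate \cite{ZLHZ,KSZ}. Advice is a more limited remedy. The learner is told which of a few fixed subclasses contains the target, and after that it may be any consistent learner.

{\bf Related Work.} The largest size of a \emph{single} class with a given teaching dimension has been studied under the names of irredundant families of subcubes \cite{Mes,Ell}, witness codes \cite{CRZ} and cube domination \cite{Dam}. Meshulam \cite{Mes} gave an upper bound, which we use below. The closest work to ours is that of Ellis \cite{Ell}, who matched this bound within a factor $e$. In particular, there is a class of teaching dimension $(1/2+\epsilon)n$ that contains an $\Omega(\epsilon)$ fraction of all concepts. Its complement need not be easy to teach, and covering all concepts by random translates of it takes $O(n/\epsilon)$ classes. The partition by Hamming weight, which underlies Berger's code \cite{Ber}, has $n+1$ classes of teaching dimension at most $n/2$. Both constructions use about $\log n$ bits of advice. We know of no earlier construction that obtains a linear saving from a bounded number of bits.

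On the computational side, the subcube stifling number \cite{CMR} also concerns restrictions of a Boolean function that isolate a point. It asks for such a restriction on every small set of variables, whereas we ask for one at every input.

Our proof borrows several ideas. Certifying a large count by one rare witness goes back to Goldwasser and Sipser \cite{GS}, and estimating a sum by a minimum of exponential variables is due to Cohen \cite{Coh}. We shorten lists of random choices as Newman does \cite{New}. We use part of the input as a seed, as in \cite{GW}, and profit from the fact that bad seeds are few, as in the compress-or-random method \cite{CLMP}. The tournament in Lemma \ref{L_select} is in the spirit of Ko \cite{Ko}.

{\bf Contributions.} The main result (Section \ref{S_main}) is that $O(\log(1/\epsilon))$ bits of advice, independently of $n$, allow every concept to be taught by its positive examples together with at most $\epsilon n$ negative ones. In Section \ref{S_app} we deduce the upper bounds in Table \ref{Tab}, and we characterize the classes whose teaching dimension can be made an arbitrarily small fraction of $n$ by bounded advice. The lower bounds (Section \ref{S_lower}) are short, and those in the table are consequences of Meshulam's theorem.

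\begin{table}[ht]
\caption{Advice needed to teach every concept on $n$ instances ($\epsilon$ small and fixed, $n$ large, $\alpha>0$ an absolute constant)}\label{Tab}
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Examples & Bits from earlier constructions & Optimal number of bits \\ \hline
$(1-\alpha)n$ & $O(\log n)$ & $1$ \\ \hline
$(1/2+\epsilon)n$ & $O(\log n)$ & $\Theta(\log(1/\epsilon))$ \\ \hline
$(1/2-\epsilon)n$ & $O(n)$ & $\Theta(n)$ \\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Setting and Notation}

The instance space is $[n]=\{1,\dots,n\}$, a concept is a vector $f\in\{0,1\}^n$, and $\Pn$ is the class of all concepts. The complement of a class $\F$ is $\CF=\Pn\setminus\F$. We write $|f|$ for the number of ones of $f$ and $f^i$ for $f$ with its $i$-th bit flipped. Concepts are ordered coordinatewise, $\log$ has base $2$, and $\|\cdot\|$ is the $\ell_1$ norm.

{\bf Teaching with Advice.} A set $T\subseteq[n]$ is a \emph{teaching set} for $f\in\F$ if no other member of $\F$ agrees with $f$ on $T$. Its least size is $TD_\F(f)$, and $TD(\F)=\max_{f\in\F}TD_\F(f)$.

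\begin{definition}
$TD_K(\F)$ is the least $t$ such that $\F$ can be partitioned into at most $K$ subclasses, each of teaching dimension at most $t$.
\end{definition}

The name of the subclass is the advice, and it takes $\lceil\log K\rceil$ bits. We often describe a partition as a coloring.

\subsection{Connecting Advice and Computation}

View $\F$ as the Boolean function with $\F(f)=1$ iff $f\in\F$. The \emph{certificate complexity} $C_\F(f)$ is the least size of a set $T$ such that $\F$ is constant on the concepts that agree with $f$ on $T$.

\begin{definition}
The \emph{saving} $sv_\F(f)$ is $n-TD_\F(f)$ if $f\in\F$, and $n-TD_{\CF}(f)$ otherwise.
\end{definition}

Thus $sv_\F(f)$ is the largest dimension of a subcube in which $f$ is the only point with its value of $\F$. Goschin's inequality \cite{Gos}, applied to $\F$ and to $\CF$, says that
\begin{equation}\label{E_gos}
sv_\F(f)\le C_\F(f)\qquad\mbox{for all }f.
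\end{equation}

\subsection{Simple Examples}

{\bf Dictator and parity.} In both cases every concept has saving $1$. For parity this is far from (\ref{E_gos}), since all certificates have size $n$.

{\bf Singletons.} Each concept of weight one has saving $n-1$, but each concept of weight at least three has saving $0$.

{\bf A random class.} A fixed concept has saving at least $k$ with probability at most $\binom nk2^{1-2^k}$. So its saving is $O(\log n)$ with high probability.

{\bf Weight classes.} Given $|f|$, the positive examples determine $f$, and so do the negative ones. Hence $TD_{n+1}(\Pn)\le n/2$. No coloring with fewer than $n+1$ colors lets the positive examples alone determine every concept, since the concepts on a maximal chain need distinct colors.

\section{Limits of Advice}\label{S_lower}

We first show that a small amount of advice can at best halve the teaching dimension of $\Pn$. A family of subcubes is \emph{irredundant} if none of its members is contained in the union of the others. Meshulam's theorem (\cite{Mes}; see also \cite[Theorem 4]{Ell}) states that an irredundant family of $k$-dimensional subcubes of $\{0,1\}^n$ has at most $2^n\binom nk/\sum_{i\le k}\binom ni$ members.

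\begin{theorem}\label{T_lower}
For every fixed $K$,
\[
TD_K(\Pn)\ge\Big(\frac12+\frac1{4K-2}-o(1)\Big)n .
\]
For every fixed $\epsilon>0$, $TD_K(\Pn)\le(1/2-\epsilon)n$ implies $K\ge2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
Suppose $TD(\F)\le n-k$, and enlarge the teaching sets to size exactly $n-k$. Each of them defines a $k$-dimensional subcube that contains exactly one member of $\F$, so these subcubes form an irredundant family of size $|\F|$. Therefore $TD_K(\Pn)\le n-k$ implies
\[
K\ge\sum_{i\le k}\binom ni\Big/\binom nk .
\]
If $k=\lfloor xn\rfloor$ with $0<x<1/2$, then $\binom n{k-j}/\binom nk\to(x/(1-x))^j$ for each fixed $j$. So if the inequality holds for infinitely many $n$, then $K\ge(1-x)/(1-2x)$, that is, $x\le1/2-1/(4K-2)$. If $k=\lceil(1/2+\epsilon)n\rceil$, the right side is at least $2^{n-1}/\binom nk=2^{\Omega(n)}$.\qed
\end{proof}

The next bound applies even to very small classes.

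\begin{theorem}\label{T_chain}
If $\F$ contains all concepts of weight at most $K$, then $TD_K(\F)>n/K-1$.
\end{theorem}

\begin{proof}
Let $t=TD_K(\F)$, fix an optimal partition, and suppose $K(t+1)\le n$. Start with the all-zero concept $f_0$. Given $f_0,\dots,f_j$ with $j<K$, and teaching sets $T_0,\dots,T_j$ of size at most $t$ in their subclasses, choose $i\notin T_0\cup\dots\cup T_j$ with $f_j(i)=0$. This is possible because $(j+1)t+j<n$. Put $f_{j+1}=f_j^i$. For $l>j$, the concept $f_l$ differs from $f_j$ but agrees with it on $T_j$. Hence $f_0,\dots,f_K$ lie in $K+1$ different subclasses, a contradiction.\qed
\end{proof}

\section{Teaching with Positive Examples and Bounded Advice}\label{S_main}

For $Z\subseteq[n]$ let
\[
Q(f,Z)=\{g\in\{0,1\}^n: g\ge f\mbox{ and }g\mbox{ agrees with }f\mbox{ on }Z\}.
\]
These are the concepts that remain after the teacher has shown the positive examples of $f$ and its labels on $Z$. With $Z=\emptyset$ we saw that $n+1$ colors are needed to eliminate them. In this section we show that allowing $|Z|\le\epsilon n$ removes the dependence on $n$.

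\begin{theorem}\label{T_main}
There is an absolute constant $\Delta$ with the following property. For every $n$ and every $0<\epsilon\le1/2$ there is a coloring $\chi$ of $\{0,1\}^n$ with at most $\epsilon^{-\Delta}$ colors such that each $f$ has a set $Z$, $|Z|\le\epsilon n$, for which $f$ is the only concept of color $\chi(f)$ in $Q(f,Z)$.
\end{theorem}

The idea is to find a list of weights whose sum falls whenever a zero of $f$ becomes a one, while a typical single weight can be held fixed by showing a few examples. The share of that weight then rises, and its rounded logarithm can serve as a color. Such weights are easy to find if there may be exponentially many of them. We reduce their number by alternating two steps. Sketching replaces many weights by few, at the price of a list of alternative systems of weights. Selection shortens that list, at the price of more weights.

\subsection{Systems of Weights}

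\begin{definition}
A \emph{system} on $\{0,1\}^n$ is a finite family $A=(A_c)_{c\in I}$ of functions $A_c:\{0,1\}^n\to[0,\infty)$ such that the vector $A(f)=(A_c(f))_{c\in I}$ is nonzero for every $f$. Its \emph{width} is $|I|$, and the \emph{share} of $c$ at $f$ is $q_c(f)=A_c(f)/\|A(f)\|$.
\end{definition}

\begin{definition}
Let $\theta>0$. A \emph{$\theta$-witness} for $A$ at $f$ consists of subsets $Z$ and $Z_c$ $(c\in I)$ of $[n]$ such that:
\begin{itemize}
\item[(W1)] every $A_c$ is non-increasing on $Q(f,Z)$;
\item[(W2)] every $A_c$ is constant on $Q(f,Z\cup Z_c)$;
\item[(W3)] $\|A(f^i)\|\le e^{-\theta}\|A(f)\|$ whenever $i\notin Z$ and $f(i)=0$.
\end{itemize}
Its \emph{cost} is $\big(|Z|+\sum_cq_c(f)|Z_c|\big)/n$. The least cost of a $\theta$-witness is denoted by $\kappa_\theta(A,f)$.
\end{definition}

Taking $Z=[n]$ and all $Z_c$ empty shows that $\kappa_\theta(A,f)\le1$. A $\theta$-witness is also a witness for every smaller $\theta$.

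\begin{definition}
An \emph{$(M,W,\theta,\kappa)$-scheme} is a list $A^1,\dots,A^M$ of systems of width $W$, with repetitions allowed, such that $\frac1M\sum_a\kappa_\theta(A^a,f)\le\kappa$ for every $f$.
\end{definition}

\begin{lemma}\label{L_color}
Given an $(M,W,\theta,\kappa)$-scheme on $\{0,1\}^n$ with $\kappa>0$, there is a coloring with at most $MW(1+\theta^{-1}\ln(2W))$ colors in which each $f$ is the only concept of its color in some $Q(f,Z')$ with $|Z'|\le2\kappa n$.
\end{lemma}

\begin{proof}
For each $f$ choose a system $A^a$ and a $\theta$-witness of cost at most $\kappa$. By Markov's inequality, the indices $c$ with $|Z|+|Z_c|\le2\kappa n$ have total share at least $1/2$. Choose one of them with $q_c(f)\ge1/(2W)$, put $Z'=Z\cup Z_c$, and give $f$ the color
\[
\big(a,\ c,\ \lfloor\theta^{-1}\ln(1/q_c(f))\rfloor\big).
\]
Let $g\in Q(f,Z')$ with $g\ne f$. Then $g\ge f^i$ for some $i\notin Z'$ with $f(i)=0$. By (W1) and (W3), $\|A^a(g)\|\le e^{-\theta}\|A^a(f)\|$. By (W2), $A^a_c(g)=A^a_c(f)$. So $q_c(g)\ge e^\theta q_c(f)$. If the color of $g$ begins with $(a,c)$, its last entry is therefore smaller than that of $f$.\qed
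\end{proof}

In between the two steps we will have systems that are wide but have a product form. A \emph{product vector} is a nonzero vector $w$ indexed by $[W]^R$ of the form $w_c=\prod_{j=1}^Rw^j_{c_j}$, where all $w^j\in[0,\infty)^W$.

\begin{definition}
A \emph{factored $(M,W,\theta,\kappa)$-scheme with $R$ factors} is a list of $M$ systems with index set $[W]^R$ such that, for every $f$:
\begin{itemize}
\item[(F1)] each $A^a(f)$ is a product vector;
\item[(F2)] the $M$ systems have $\theta$-witnesses at $f$ of average cost at most $\kappa$, in each of which $|Z_c|$ has the form $\sum_{j=1}^Rh_j(c_j)$ for some functions $h_j$.
\end{itemize}
\end{definition}

Our starting point is the following system. For $0<\sigma<1$ and $c\subseteq[n]$, let $A_c(f)=\sigma^{|c|}(1-\sigma)^{n-|c|}$ if $f$ vanishes on $c$, and $A_c(f)=0$ otherwise. Then $\|A(f)\|=(1-\sigma)^{|f|}$. The sets $Z=\emptyset$ and $Z_c=c$ form a $\sigma$-witness of cost $\sigma(n-|f|)/n$. Identifying subsets with their indicator vectors gives:

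\begin{lemma}\label{L_base}
For every $n$ and $0<\sigma<1$ there is a factored $(1,2,\sigma,\sigma)$-scheme on $\{0,1\}^n$ with $n$ factors.
\end{lemma}

Both steps use the standard way of shortening a list of random choices \cite{New}.

\begin{lemma}\label{L_list}
Let $\mathcal E$ be a finite family of events, each of probability at most $\rho/6$. If $\rho m>\log|\mathcal E|$, there is a list of $m$ outcomes such that each event contains fewer than $\rho m$ of its entries.
\end{lemma}

\begin{proof}
Draw $m$ independent outcomes. By Chernoff's bound, a given event occurs at least $\rho m$ times with probability at most $(e/6)^{\rho m}<2^{-\rho m}$. Take a union bound.\qed
\end{proof}

\subsection{Selection Shortens the List}

We put many copies of the cube side by side, read a small fraction of them, and use what we have read to choose a system for each copy.

\begin{lemma}\label{L_select}
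Let $D\ge16$ be a power of two and let $M\ge4$ be a power of four with $\log M\le D$. An $(M,W,\theta,\kappa)$-scheme on $\{0,1\}^n$ gives a factored $(D^{20}\sqrt M,\,W,\,\theta,\,\kappa+13/D)$-scheme on $\{0,1\}^{nD^{10}}$ with $D^{10}$ factors.
\end{lemma}

\begin{proof}
Put $\delta=1/D$, $p=\sqrt M$, $r=D^5$ and $k=D^4$. Split a concept $f$ on $nr^2$ instances into blocks $f_{j,l}\in\{0,1\}^n$, $j,l\in[r]$. The blocks with the same $j$ form \emph{group} $j$. Give all the systems $A^a$ the index set $[W]$.

\emph{Samplers.} Say that a tuple in $[r]^k$ \emph{estimates} $\phi:[r]\to[0,1]$ if the mean of $\phi$ on the tuple is within $2\delta$ of its mean on $[r]$. Let $\rho\ge2^{-D^2}$, with $1/\rho$ an integer. We claim that there is a list of $D^6/\rho$ tuples such that each $\phi$ is estimated by all but a $\rho$ fraction of them.

Rounding $\phi$ down to multiples of $\delta$ changes the difference of the two means by at most $\delta$, and there are $(D+1)^r<2^{D^6}$ rounded functions. For each of them, Hoeffding's inequality shows that a random tuple errs by more than $\delta$ with probability at most $2e^{-2D^2}\le\rho/6$. The claim follows from Lemma \ref{L_list}.

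Let $\mathcal U$ be such a list for $\rho=\delta$ and $\mathcal V$ one for $\rho=1/(pD^7)$. The second value is allowed because $p\le2^{D/2}$. We have $|\mathcal U||\mathcal V|=D^7\cdot pD^{13}=pD^{20}$.

\emph{Candidates.} For a concept $f$ and a group $j$, put
\[
\kappa_j(a)=\frac1r\sum_{l}\kappa_\theta(A^a,f_{j,l}),\qquad G_j=\{a\in[M]:\kappa_j(a)\le\kappa+\delta\}.
\]
The function $\kappa_j$ takes values in $[0,1]$ and has mean at most $\kappa$, so $|G_j|\ge\delta M$ by Markov's inequality. Let $t_j$ be the least element of $G_j$.

Identify $[M]$ with $\mathbb F_p^2$, and associate with $t=(t',t'')$ the line $\ell_t=\{(x,t'x+t''):x\in\mathbb F_p\}$. For uniform $t$ the $p$ values $t'x+t''$ are uniform and pairwise independent. So $|\ell_t\cap G_j|$ has mean $|G_j|/p\ge\delta p$ and variance at most its mean. By Chebyshev's inequality, at most $M/(\delta p)=pD$ of the lines miss $G_j$. Hence the set
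\[
S_j=\ell_{t_j}\cup\{t:\ell_t\cap G_j=\emptyset\}
\]
has at most $2pD$ elements. It depends only on the blocks of group $j$.

Say that $i$ \emph{helps} $j$ if $S_i\cap G_j\ne\emptyset$. \emph{For all $i,j$, either $i$ helps $j$ or $j$ helps $i$.} Indeed, if $\ell_{t_i}$ meets $G_j$ then $i$ helps $j$, and otherwise $t_i\in S_j\cap G_i$. Let $J$ be the set of groups with at most $2\delta r$ helpers. Counting helping pairs inside $J$ gives $|J|^2/2\le2\delta r|J|$, so $|J|\le4\delta r$.

\emph{The selection rule.} Fix $(u,v)\in\mathcal U\times\mathcal V$. Read all blocks $f_{j,l}$ for which $j$ occurs in $u$ or $l$ occurs in $v$. These are at most a $2\delta$ fraction of the blocks, and their positions do not depend on $f$. Let $S$ be the union of the sets $S_i$ with $i$ in $u$, so that $|S|\le2pDk\le pD^6$. For each $j$, let $a_j(f)$ be the least $a\in S$ that minimizes the mean of $l\mapsto\kappa_\theta(A^a,f_{j,l})$ on $v$. Every $a_j(f)$ is determined by the blocks that were read.

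Now fix $f$ and $j\notin J$, and choose $u$ and $v$ uniformly and independently. With probability at least $1-\delta$, $u$ estimates the indicator of the helpers of $j$. In that case $u$ contains a helper, and $S$ meets $G_j$. Given $u$, with probability at least $1-|S|/(pD^7)\ge1-\delta$, $v$ estimates all the functions $l\mapsto\kappa_\theta(A^a,f_{j,l})$ with $a\in S$. When both events occur, $\kappa_j(a_j(f))\le\kappa+\delta+4\delta$. In all other cases, including $j\in J$, we use the bound $1$. Thus
\begin{equation}\label{E_sel}
\E_{u,v}\ \frac1r\sum_j\kappa_j(a_j(f))\le\kappa+5\delta+2\delta+4\delta=\kappa+11\delta .
\end{equation}

\emph{The new systems.} For each $(u,v)$ define
\[
B_c(f)=\prod_{j,l}A^{a_j(f)}_{c_{j,l}}(f_{j,l}),\qquad c\in[W]^{r\times r}.
\]
This satisfies (F1). Given $f$, take an optimal $\theta$-witness for $A^{a_j(f)}$ at each block $f_{j,l}$. Let $Z$ consist of all instances in the blocks that were read, together with the sets $Z$ of these witnesses. Let $Z_c$ be the union, over the blocks, of their sets with index $c_{j,l}$. Then $|Z_c|$ is additive, as (F2) requires.

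On $Q(f,Z)$ the choices $a_j$ are constant, so (W1) and (W2) hold factor by factor. Also, $\|B\|$ is the product of the norms of the factors, and flipping an instance outside $Z$ affects only one factor. This gives (W3). Finally, the shares of $B$ form a product distribution, so the cost is at most $2\delta+\frac1r\sum_j\kappa_j(a_j(f))$. Now apply (\ref{E_sel}).\qed
\end{proof}

\subsection{Sketching Reduces the Width}

We replace the weights by a few randomly scaled maxima. A maximum can be held fixed by holding fixed the weight that attains it, and a sum of powers of such maxima estimates a power of the total weight. The product form keeps the number of scalings small.

\begin{lemma}\label{L_sketch}
Let $D\ge16$ be a power of two, $1/D\le\gamma\le1/10$ and $\theta\ge1/D$. Let $R\le D^{10}$ and $\log W\le D$, and let $V$ be an integer with $V^\gamma\ge D^{10}$. A factored $(M,W,\theta,\kappa)$-scheme on $\{0,1\}^n$ with $R$ factors gives an $(MWD^{13},\,V,\,(1-3\gamma)\theta,\,\kappa+7/D)$-scheme on $\{0,1\}^n$.
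\end{lemma}

\begin{proof}
Put $\delta=1/D$, $\eta=\delta^2$, $\beta=1-\gamma$ and $I=[W]^R$. For an array $\xi\in(0,\infty)^{[V]\times I}$ and a nonzero vector $w\in[0,\infty)^I$, let
\[
\Phi_\xi(w)=\frac1{V\Gamma(\gamma)}\sum_{s=1}^V\big(\max_c\xi_{s,c}w_c\big)^\beta ,
\]
where $\Gamma$ is the Gamma function. Call $\xi$ \emph{accurate} on $w$ if $\big|\ln\Phi_\xi(w)-\beta\ln\|w\|\big|\le\eta$, and \emph{very accurate} if the same holds with $\eta/2$.

\emph{One vector.} Let the numbers $1/\xi_{s,c}$ be independent exponential variables of mean one. Then $\max_c\xi_{s,c}w_c$ is distributed as $\|w\|/X$, where $X$ is exponential of mean one. So $\Phi_\xi(w)/\|w\|^\beta$ is the mean $\bar Y$ of $V$ independent copies of $Y=X^{-\beta}/\Gamma(\gamma)$. We have $\E X^{-x}=\Gamma(1-x)$ for $x<1$, and $1\le\Gamma(x)\le1/x$ for $0<x\le1$. Hence $\E Y=1$ and
\[
\E|Y-1|^{1+\gamma}\le1+\E Y^{1+\gamma}\le1+\Gamma(\gamma^2)\le2D^2 .
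\]
The inequality of von Bahr and Esseen \cite{vBE} states that $\E|\sum_sU_s|^x\le2\sum_s\E|U_s|^x$ for independent centered variables $U_s$ and $1\le x\le2$. It gives $\E|\bar Y-1|^{1+\gamma}\le4D^2V^{-\gamma}\le4D^{-8}$. By Markov's inequality,
\[
\Pr\big[|\bar Y-1|>\eta/4\big]\le4D^{-8}(4/\eta)^2=64D^{-4}\le\delta/12 .
\]
Thus $\xi$ is very accurate on $w$ with probability at least $1-\delta/12$.

\emph{All product vectors.} Let $T=4RW/\eta$, and consider the product vectors whose factors have entries in $\{0,1/T,\dots,1\}$. The logarithm of their number is at most $RW\log(T+1)\le5WD^{11}$, since $T+1\le5D^{12}2^D$. Lemma \ref{L_list} with $\rho=\delta/2$ gives a list $\Xi$ of $WD^{13}$ arrays such that, on each of these vectors, all but a $\delta/2$ fraction of $\Xi$ are very accurate.

Let $w$ be any product vector. Accuracy is invariant under scaling, so assume that each factor has norm one. Rounding the entries of the factors down and up to multiples of $1/T$ gives product vectors $w^-\le w\le w^+$ with
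\[
\|w^-\|\ge(1-W/T)^R\ge e^{-\eta/2},\qquad\|w^+\|\le(1+W/T)^R\le e^{\eta/2}.
\]
As $\Phi_\xi$ is monotone, an array that is very accurate on $w^-$ and $w^+$ is accurate on $w$. So \emph{on every product vector, all but a $\delta$ fraction of $\Xi$ are accurate.}

\emph{The new systems.} For each system $A$ of the given scheme and each $\xi\in\Xi$, define
\[
B_s(f)=\frac1{V\Gamma(\gamma)}\big(\max_c\xi_{s,c}A_c(f)\big)^\beta,\qquad s\in[V].
\]
Then $\|B(f)\|=\Phi_\xi(A(f))>0$. Fix $f$, $A$ and the witness $(Z,(Z_c))$ given by (F2). Put
\[
w=A(f),\qquad z_c=|Z_c|/n,\qquad\bar z=\sum_cq_c(f)z_c,\qquad\tilde w_c=w_ce^{\delta z_c}.
\]
By (F1) and (F2), both $w$ and $\tilde w$ are product vectors.

Suppose that $\xi$ is accurate on $w$ and $\tilde w$. Let $L$ be the set of $i$ such that $f(i)=0$ and $\xi$ is not accurate on $A(f^i)$. Let $c(s)$ maximize $\xi_{s,c}w_c$. We check that $Z'=Z\cup L$ and $Z'_s=Z_{c(s)}$ form a witness for $B$ at $f$.

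Property (W1) passes to maxima. On $Q(f,Z'\cup Z'_s)$ the weight $A_{c(s)}$ is constant and no weight exceeds its value at $f$, which gives (W2). If $i\notin Z'$ and $f(i)=0$, then
\[
\|B(f^i)\|\le e^\eta\|A(f^i)\|^\beta\le e^{\eta-\beta\theta}\|w\|^\beta\le e^{2\eta-\beta\theta}\|B(f)\| .
\]
Since $\eta\le\gamma\theta$, this is (W3) with parameter $(1-3\gamma)\theta$.

To bound the cost, let $q'_s$ be the shares of $B$ at $f$, and put $\bar z'=\sum_sq'_sz_{c(s)}$. The $s$-th term of $\Phi_\xi(\tilde w)$ is at least $B_s(f)e^{\beta\delta z_{c(s)}}$. By Jensen's inequality, accuracy, and $e^x\le1+x+x^2$ on $[0,1]$,
\[
e^{\beta\delta\bar z'}\le\sum_sq'_se^{\beta\delta z_{c(s)}}\le\frac{\Phi_\xi(\tilde w)}{\Phi_\xi(w)}\le e^{2\eta}\Big(\sum_cq_c(f)e^{\delta z_c}\Big)^\beta\le e^{2\eta+\beta(\delta\bar z+\delta^2)} .
\]
Hence $\bar z'\le\bar z+\delta+2\delta/\beta\le\bar z+4\delta$. The new cost thus exceeds the old one by at most $|L|/n+4\delta$.

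Each $A(f^i)$ is a product vector, so $|L|/n$ has mean at most $\delta$ over $\xi\in\Xi$. At most a $2\delta$ fraction of $\Xi$ are inaccurate on $w$ or $\tilde w$, and for these we use the witness of cost $1$. The average cost therefore grows by at most $\delta+4\delta+2\delta$.\qed
\end{proof}

\subsection{Removing the Dependence on $n$}

We now alternate the two lemmas. The number of rounds grows with $n$, so we choose parameters for which the losses are summable.

\begin{proof}[of Theorem \ref{T_main}]
Let $b$ be the least power of two with $b\ge8/\epsilon$. Then $16\le b\le\epsilon^{-5}$. For $i\ge10$ put
\[
D_i=b^i,\qquad\gamma_i=1/i^2,\qquad W_i=b^{10i^3},\qquad M_i=W_i^{10}.
\]
These numbers satisfy $W_i^{\gamma_i}=D_i^{10}$, $1/D_i\le\gamma_i\le1/10$ and $\log M_{i+1}=100(i+1)^3\log b\le D_i$. They also satisfy
\begin{equation}\label{E_count}
D_i^{33}W_{i+1}^6=b^{33i+60(i+1)^3}\le b^{100i^3}=M_i .
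\end{equation}

Let $P_s=\prod_{10\le i<s}D_i^{10}$, so that $P_{10}=1$, and take the largest $s\ge10$ with $P_s\le n$. Put $n_s=\lceil n/P_s\rceil$, and $n_i=n_{i+1}D_i^{10}$ for $10\le i<s$. Then $n_s\le D_s^{10}$ and $n\le n_{10}\le2n$.

We construct, for $i=s,s-1,\dots,10$, an $(M_i,W_i,\theta_i,\kappa_i)$-scheme on $\{0,1\}^{n_i}$, where
\[
\theta_i=\frac1b\prod_{j=i}^s(1-3\gamma_j)\ge\frac1{2b},\qquad\kappa_i=\frac1b+20\sum_{j=i}^sb^{-j}\le\frac2b .
\]
The first inequality uses $\sum_{j\ge10}3/j^2\le1/3$. All list lengths will be powers of two, so a list that is too short can be brought to length $M_i$ by repeating it.

For $i=s$, take the scheme of Lemma \ref{L_base} on $n_s$ instances with $\sigma=1/b$. Apply Lemma \ref{L_sketch} with $(D,\gamma,V)=(D_s,\gamma_s,W_s)$. This gives $2D_s^{13}\le M_s$ systems.

To pass from $i+1$ to $i$, first apply Lemma \ref{L_select} with $D=D_i$. The result is a factored scheme on $n_i$ instances, with $D_i^{20}W_{i+1}^5$ systems and $D_i^{10}$ factors. Then apply Lemma \ref{L_sketch} with $(D,\gamma,V)=(D_i,\gamma_i,W_i)$, which is allowed since $\theta_{i+1}\ge1/D_i$ and $\log W_{i+1}\le D_i$. By (\ref{E_count}) there are now at most $M_i$ systems. The cost has grown by at most $20/D_i$, and $\theta$ has been multiplied by $1-3\gamma_i$, as required.

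We end with an $(M_{10},W_{10},1/(2b),2/b)$-scheme on $\{0,1\}^{n_{10}}$. Lemma \ref{L_color} turns it into a coloring with $b^{O(1)}=\epsilon^{-O(1)}$ colors, whose sets $Z$ have size at most $4n_{10}/b\le\epsilon n$. Restrict this coloring to the concepts that vanish outside $[n]$, and intersect each $Z$ with $[n]$.\qed
\end{proof}

\section{Applications}\label{S_app}

\subsection{Bounded Advice (Almost) Halves the Teaching Dimension}

\begin{corollary}\label{C_half}
For all $n$ and $0<\epsilon\le1/2$, there is $K\le2\epsilon^{-\Delta}$ with $TD_K(\Pn)\le(1/2+\epsilon)n$.
\end{corollary}

\begin{proof}
Let $\chi$ be the coloring of Theorem \ref{T_main}. If $|f|\le n/2$, give $f$ the color $(0,\chi(f))$, and teach it by its positive examples and its set $Z$. Otherwise give it the color $(1,\chi(1-f))$, and teach it by its negative examples and the set $Z$ of $1-f$.\qed
\end{proof}

By Theorem \ref{T_lower}, for large $n$ this bound on the teaching dimension requires $K\ge1/(4\epsilon)$. So the optimal amount of advice is $\Theta(\log(1/\epsilon))$ bits as $\epsilon\to0$.

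\subsection{One Bit Can Be Worth a Linear Number of Examples}

We can now answer our first question. In fact, (\ref{E_gos}) is tight up to a constant factor at every scale, and on all inputs simultaneously.

\begin{theorem}\label{T_bit}
There is an absolute constant $\alpha>0$ such that, for all integers $1\le t\le n$, some class $\F\subseteq\Pn$ satisfies
\[
\alpha t\le sv_\F(f)\le C_\F(f)\le t\qquad\mbox{for every }f\in\{0,1\}^n .
\]
In particular, for every $n$ there is a class with $TD(\F)\le(1-\alpha)n$ and $TD(\CF)\le(1-\alpha)n$.
\end{theorem}

\begin{proof}
By Corollary \ref{C_half} there is a constant $K\ge2$ such that, for every $m$, some coloring $\chi:\{0,1\}^m\to[K]$ has all its color classes of teaching dimension at most $3m/4$.

We need a constant $r$ and a function $\phi:[K]^r\to\{0,1\}$ with the following property: every $z\in[K]^r$ has a coordinate $j$ such that any change of $z_j$ alone changes the value of $\phi$. Choose $\phi$ uniformly at random. The property fails at a given $z$ with probability $\pi=(1-2^{1-K})^r$. This event depends only on the values of $\phi$ within Hamming distance one of $z$, so it is mutually independent of all but fewer than $(rK)^2$ of the other events. For a large enough constant $r$ we have $e\pi(rK)^2\le1$, and the Lov\'asz Local Lemma \cite{EL} shows that $\phi$ exists.

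Put $\alpha=1/(8r)$. If $t<r$, take a dictator function. Otherwise let $m=\lfloor t/r\rfloor$, split the first $rm$ labels of $f$ into blocks $f_1,\dots,f_r$ of length $m$, and define
\[
\F(f)=\phi\big(\chi(f_1),\dots,\chi(f_r)\big).
\]
Given $f$, let $j$ be the coordinate provided for $z=(\chi(f_1),\dots,\chi(f_r))$. Show all labels outside block $j$, together with a smallest teaching set for $f_j$ in its color class. Any other consistent concept $g$ has $\chi(g_j)\ne\chi(f_j)$ and the same remaining blocks, so $\F(g)\ne\F(f)$. Thus $sv_\F(f)\ge m/4\ge\alpha t$.

Since $\F$ depends on at most $t$ labels, $C_\F(f)\le t$. The middle inequality is (\ref{E_gos}).\qed
\end{proof}

With Theorem \ref{T_lower}, this shows that the best possible worst-case value of the membership bit is $\Theta(n)$ examples, and at most $(1/3+o(1))n$.

\subsection{Which Classes Become Easy with Bounded Advice?}

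Finally, we turn to arbitrary classes. Recall that the VC dimension of $\F$ is the largest size of a set of instances on which $\F$ realizes every labeling.

\begin{theorem}\label{T_vc}
Let $\F\subseteq\Pn$ have VC dimension $d\ge1$, and let $0<\epsilon\le1/2$. For some $K\le\epsilon^{-\Delta}$,
\[
TD_K(\F)\le2\epsilon n+O\big((d/\epsilon)\log(1/\epsilon)\big).
\]
\end{theorem}

\begin{proof}
The $\epsilon$-net theorem \cite{BEHW} states that a set system of VC dimension $O(d)$ on $[n]$ has a set of $O((d/\epsilon)\log(1/\epsilon))$ points meeting all its members of size greater than $\epsilon n$. The disagreement sets of pairs of concepts in $\F$ have VC dimension $O(d)$, by Sauer's lemma. So there is a set $N$ of this size such that any two concepts of $\F$ that agree on $N$ differ on at most $\epsilon n$ instances.

For each labeling of $N$ that occurs in $\F$, fix one concept of $\F$ with that labeling. Let $h_f$ be the concept fixed for the labeling of $f$. Give $f$ the color $\chi(f\oplus h_f)$, with $\chi$ as in Theorem \ref{T_main}. Teach $f$ by its labels on $N$, on the support of $f\oplus h_f$, and on the set $Z$ of $f\oplus h_f$. The last two sets have at most $\epsilon n$ elements each. A consistent $g\in\F$ has $h_g=h_f$, and hence $g\oplus h_g\in Q(f\oplus h_f,Z)$. If $g$ also has the color of $f$, then $g=f$.\qed
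\end{proof}

\begin{corollary}
For a sequence of nonempty classes $\F_n\subseteq\Pn$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}TD_K(\F_n)/n=0
\]
if and only if the VC dimension of $\F_n$ is $o(n)$.
\end{corollary}

\begin{proof}
One direction is Theorem \ref{T_vc}. For the other, let $d$ be the VC dimension and suppose $TD_K(\F_n)\le t=\lfloor\epsilon n\rfloor$. Counting labeled teaching sets gives $2^d\le|\F_n|\le K2^t\binom nt$. For fixed $K$ this implies $\limsup d/n=O(\epsilon\log(1/\epsilon))$, and $\epsilon$ can be taken arbitrarily small.\qed
\end{proof}

The logarithmic amount of advice is again optimal. For example, fix $k\ge1/\epsilon$ and consider DNFs with at most $k$ terms on $\log n$ variables. This class has VC dimension $o(n)$ and contains all concepts of weight at most $k$. By Theorems \ref{T_chain} and \ref{T_vc}, for large $n$ it takes $\Theta(\log(1/\epsilon))$ bits to reduce its teaching dimension from $n$ to $\epsilon n$.

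\section{Discussion}

We have determined the value of advice up to constant factors, but we have not determined the constants. Our $\Delta$ is very large, and $\alpha$ is correspondingly tiny, whereas Theorem \ref{T_lower} only rules out $\alpha>1/3$. For $K$ classes and large $n$, the excess of $TD_K(\Pn)/n$ over $1/2$ lies between $\Omega(1/K)$ and $K^{-\Omega(1)}$. It would be interesting to know whether the lower bound has the right order.

The partitions also rely on the probabilistic method. We do not know an explicit class that has, together with its complement, teaching dimension $(1-\Omega(1))n$.

Finally, optimizing $\epsilon$ in the proof of Theorem \ref{T_vc} gives roughly $\sqrt{dn}$ examples, so that theorem leaves room for improvement when $d$ is a small constant fraction of $n$. We leave open whether a number of bits depending only on $\epsilon$ always reduces the teaching dimension to $O(\log|\F|)+\epsilon n$.

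\end{document}
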